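# The strong stability radius of multiobjective integer linear programming problems with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a multiobjective integer linear programming problem with $n$ variables whose criteria are partitioned into Pareto blocks. Its strong stability radius is the level of perturbation up to which some efficient solution, possibly depending on the perturbation, remains efficient. Suppose that the coefficients are independent with bounded densities, that each variable takes a bounded number of values, and that the number of criteria is fixed. We prove that for every feasible set, with any prescribed probability less than one, the radius is at least $n^{-\gamma}$ up to logarithmic factors. Here $\gamma=\max\{1-1/p,\,1/r\}$, the norm in the solution space is $l_p$, and $r$ is the size of the largest block. The unconstrained Boolean problem with Gaussian coefficients shows that the exponent is best possible. If $1-1/p<1/r$, the logarithms disappear, and we find the worst-case lower tail of the radius up to a constant factor. If only $K$ efficient solutions may be stored, the sharp guarantee is $\min\{K^{1/p}/n,\,n^{-\gamma}\}$ up to logarithmic factors, and $K$ random weighted sums attain it.

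**Keywords:** Multiobjective problem, integer programming, Pareto set, strong stability radius, Hölder's norms, smoothed analysis, isolation lemma.

## 1 Introduction

The data of an optimization problem are rarely exact, and one wants to know how far they can move before a computed answer becomes useless. Leontev's stability radius [1] measures this distance. A multiobjective problem has a whole set of answers, and so it has several types of stability. Qualitative studies relate these types to each other [2], while quantitative studies estimate the corresponding radii [3] or compute them [4].

Strong stability, also called $T_1$-stability, asks that after each admissible perturbation at least one of the original efficient solutions be still efficient. The survivor may depend on the perturbation. This is the relevant property when a stored set of solutions has to serve a sequence of similar problems. Bounds for its radius were obtained for the Pareto set in [3, 5] and for extreme solutions in [6]. Emelichev and Nikulin [7] unified them by partitioning the criteria into blocks, with arbitrary Hölder's norms in both parameter spaces. Their lower bound is built around one fixed efficient solution. It therefore leaves a basic question open: how much is gained by letting the survivor change, and how does the gain depend on the partition and on the norm?

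Near-ties can make the radius arbitrarily small, so we pose the question in the setting of smoothed analysis [8]. The feasible set is arbitrary, and the coefficients are independent with densities at most $\kappa$. The perturbation remains adversarial and is chosen after the coefficients are known.

For one criterion the answer is given by the isolation lemma [9]. In the form due to Beier and Vöcking [10], it says that the two best values of a Boolean problem differ by at most $\varepsilon$ with probability at most $2n\kappa\varepsilon$. Integer versions appear in [11, 12]. Recently Friedlander [13] bounded the scalar stability radius under Gaussian noise by a width parameter of the feasible set. His bound has order $1/n$ for the Boolean cube and is finer for special families. For several criteria, smoothed analysis has mainly addressed the number of Pareto optima [14, 15]. We know of no earlier probabilistic estimate of the strong stability radius.

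Let $r$ be the size of the largest block and put $\gamma=\max\{1-1/p,1/r\}$. For a fixed number of criteria, bounded densities and variables with boundedly many values, we prove the following.

- For every feasible set the radius is at least $n^{-\gamma}$ up to logarithmic factors, with any prescribed probability less than one. If $1-1/p<1/r$, the probability that it is less than $\varepsilon$ is $O(n\varepsilon^r)$ (Theorem 1).
- A list of $K$ weighted-sum optima gives, in the same sense, the radius $\min\{K^{1/p}/n,n^{-\gamma}\}$, together with a computable certificate (Theorem 2).
- The unconstrained Boolean problem with Gaussian coefficients attains both orders up to logarithmic factors, and the tail bound up to a constant factor (Theorem 3).

For example, in the Euclidean norm, joining two criteria in one Pareto block raises the guarantee from $n^{-1}$ to $n^{-1/2}$, and larger blocks do not improve the exponent further. In the Gaussian example no single solution has a radius above $n^{-1}$, and neither does the lower bound of [7], up to logarithmic factors. The gain comes entirely from changing the survivor.

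The idea of the proof is that one perturbation must defeat all weighted sums at once. A given weighted sum is sensitive to a given column only when that column lies in a thin slab. Different weights give slabs with different directions, and such slabs overlap little wherever they are placed. This is the mechanism of Córdoba's Kakeya inequality [16] and of the Oberlin–Stein estimate for the Radon transform [17], and we prove the variant we need. We also use the 100% rule of sensitivity analysis [18]. The upper bounds use the rounding method of Dyer and Frieze [19], adapted to Gaussian data in [20].

Section 2 gives the definitions and Section 3 the lemmas. The three theorems are proved in Section 4, and their consequences are collected in Section 5.

## 2 Main definitions and problem formulation

Write $N_n=\{1,\dots,n\}$. Let $n\ge3$, let $X\subset\mathbf Z^n$ be finite with $|X|>1$, and let $C\in\mathbf R^{m\times n}$ have rows $C_i$. We consider the problem
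$$Cx\to\min_{x\in X}.$$

For $\emptyset\ne I\subseteq N_m$, let $C_I$ be the submatrix with rows in $I$. A solution $y$ *dominates* $x$ with respect to $C_I$ if $C_Iy\le C_Ix$ and $C_Iy\neq C_Ix$. The undominated solutions form the Pareto set $P(C_I)$. Every other solution is dominated by an element of $P(C_I)$. If all entries of $\lambda$ are positive, every minimizer of $\lambda^TC_Ix$ lies in $P(C_I)$.

Fix a partition of $N_m$ into nonempty *blocks* $I_1,\dots,I_s$, and put $m_k=|I_k|$ and $r=\max_k m_k$. As in [7], the set of efficient solutions is
$$G(C)=\bigcup_{k\in N_s}P(C_{I_k}).$$
It is the Pareto set if $s=1$ and the set of extreme solutions if $s=m$.

Let $p,q\in[1,\infty]$. A star denotes the conjugate exponent, so that $1/p+1/p^*=1$. For $D=[D_{ij}]\in\mathbf R^{m\times n}$ put
$$\|D\|_{pq}=\big\|(\|D_1\|_p,\dots,\|D_m\|_p)\big\|_q,\qquad \Omega(\varepsilon)=\{D:\|D\|_{pq}<\varepsilon\}.$$
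The *strong stability radius* is
$$\rho=\sup\{\varepsilon\ge0:\ \forall D\in\Omega(\varepsilon)\ \ G(C)\cap G(C+D)\ne\emptyset\}.$$
For an integer $K\ge1$ we also define
$$\rho^{[K]}=\sup\{\varepsilon\ge0:\ \exists S\subseteq G(C),\ |S|\le K,\ \ \forall D\in\Omega(\varepsilon)\ \ S\cap G(C+D)\ne\emptyset\}.$$
Thus $\rho^{[1]}$ is the largest stability radius of one efficient solution, $\rho^{[K]}\le\rho$, and equality holds for $K\ge|G(C)|$.

For Boolean problems with $G(C)\neq X$, Theorem 1 of [7] states that $\varphi\le\rho\le\min\{\psi,\|C\|_{pq}\}$, where
$$\varphi=\max_{x'\in G(C)}\max_{k\in N_s}\min_{x\notin G(C)}\frac{\|[C_{I_k}(x-x')]^+\|_q}{\|x-x'\|_{p^*}},$$
$$\psi=n^{1/p}m^{1/q}\min_{x\notin G(C)}\max_{x'\in G(C)}\max_{i\in N_m}\frac{C_i(x-x')}{\|x-x'\|_1}.$$
Here $[\cdot]^+$ is the componentwise positive part. We use these bounds only for comparison.

We call the problem *$(B,\kappa)$-random* if

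- each coordinate takes at most $B+1$ values on $X$, and
- the entries of $C$ are independent, with densities at most $\kappa$.

The entries need not be identically distributed. For instance, $C$ may be an arbitrary matrix plus independent Gaussian noise. Boolean problems have $B=1$. The *Gaussian cube* is the problem with $X=\{0,1\}^n$ and independent standard normal entries. Throughout,
$$L=\ln n,\qquad \gamma(d)=\max\{1/p^*,1/d\},\qquad\gamma=\gamma(r).$$

We next define tolerances. For $w\in\mathbf R^n$ and $j\in N_n$, the function
$$f_j(z)=\min_{x\in X}\Big(zx_j+\sum_{i\ne j}w_ix_i\Big)$$
is concave and piecewise linear with at most $B+1$ slopes. Its set of breakpoints $\Theta_j(w)$ has at most $B$ elements and *does not depend on $w_j$*.

When a block $I$ is under consideration, we write $d=|I|$, denote the columns of $C_I$ by $c_j\in\mathbf R^d$, and put $Q=[1,2]^d$. For $\lambda\in Q$ and $t>0$ define
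$$t_j(\lambda)=\operatorname{dist}\big(\lambda^Tc_j,\ \Theta_j(\lambda^TC_I)\big),\qquad F_j(t)=\operatorname{vol}\{\lambda\in Q:\ t_j(\lambda)\le t\}.$$
The distance to the empty set is $\infty$. With a perturbation $D$ we associate the vector $a=a(D)$ with entries $a_j=2\sum_{i\in I}|D_{ij}|$. The triangle inequality and Hölder's inequality give
$$\|a\|_p\le 2d^{1/q^*}\|D\|_{pq}.\tag{1}$$

## 3 Lemmas

Lemmas 1–4 are used for the lower bounds and Lemmas 5–7 for the upper bounds. The first is the 100% rule [18].

**Lemma 1.** *Let $\lambda\in Q$, let $x$ minimize $\lambda^TC_Ix$ on $X$, and let $a=a(D)$. If $\sum_{j:\,a_j>0}a_j/t_j(\lambda)\le1$, then $x\in P(C_I)\cap P(C_I+D_I)$.*

*Proof.* Let $w$ be the cost vector $\lambda^TC_I$. The cost vectors for which $x$ is optimal form a convex set $V$. If $t_j(\lambda)=\infty$, then the $j$-th coordinate is constant on $X$, and its cost can be ignored.

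Suppose $0<t_j(\lambda)<\infty$. Then $f_j$ is affine on the interval of radius $t_j(\lambda)$ about $w_j$. The cost of $x$ is an affine function of $z$ that majorizes $f_j$ and equals it at $w_j$. So the two coincide on this interval, and $w\pm t_j(\lambda)e_j\in V$, where $e_j$ is the $j$-th unit vector.

The $j$-th entry of $\lambda^TD_I$ is at most $a_j$ in absolute value. Hence $w+\lambda^TD_I$ is a convex combination of these points and $w$. Thus $x$ minimizes a positive weighted sum for both matrices. □

**Lemma 2.** *If the entries of a $d\times d$ matrix $\Lambda$ are independent and uniform on $[1,2]$, then $\Pr(|\det\Lambda|\le u)\le d2^du$ for all $u>0$.*

*Proof.* Let $M_i$ be the largest absolute value of an $i\times i$ minor in the first $i$ rows, with $M_0=1$. Almost surely all $M_i$ are positive.

Condition on the first $i$ rows, choose a column set $J$ attaining $M_i$, and condition also on the entries of row $i+1$ in $J$. For $j\notin J$, the minor on the first $i+1$ rows and the columns $J\cup\{j\}$ is an affine function of $\Lambda_{i+1,j}$ with slope $\pm M_i$. These $h=d-i$ entries are independent. Therefore, given the first $i$ rows,
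$$\Pr(M_{i+1}\le uM_i)\le(2u)^h.$$
For $h\ge2$ the conditional mean of $M_i/M_{i+1}$ is thus at most
$$\int_0^\infty\min\{1,(2/v)^h\}\,dv=\frac{2h}{h-1}.$$
Multiplying over $h=2,\dots,d$ gives $\mathbf E[1/M_{d-1}]\le d2^{d-1}$. The case $h=1$ now yields $\Pr(M_d\le u)\le2u\,\mathbf E[1/M_{d-1}]\le d2^du$. □

The next lemma is the Kakeya-type estimate. The positions of the breakpoints, which carry all the combinatorics of $X$, play no role in it.

**Lemma 3.** *For a $(B,\kappa)$-random problem, a block of size $d$, $\beta\in(0,1]$ and $\sigma=d(1+\beta)$, we have*
$$\mathbf E\,F_j(t)^\sigma\le\frac{4d}{\beta}(4B\kappa t)^d\qquad(j\in N_n,\ t>0).\tag{2}$$

*Proof.* Condition on all columns except the $j$-th. This fixes the sets $\Theta_j(\lambda^TC_I)$ for all $\lambda$, while $c_j$ has density at most $\kappa^d$. Put $M=d2^d$, $E=\{\lambda\in Q:t_j(\lambda)\le t\}$ and $\alpha=\operatorname{vol}E=F_j(t)$. We identify $Q^d$ with the set of matrices $\Lambda$ whose rows lie in $Q$.

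The set $E^d$ has volume $\alpha^d$. By Lemma 2, the matrices with $|\det\Lambda|\le\alpha^d/(2M)$ occupy volume at most $\alpha^d/2$. Hence
$$\int_{E^d}|\det\Lambda|^\beta\,d\Lambda\ge\frac{\alpha^d}{2}\Big(\frac{\alpha^d}{2M}\Big)^\beta\ge\frac{\alpha^\sigma}{4M^\beta}.$$

For a fixed nonsingular $\Lambda$, the event $\Lambda\in E^d$ means that $\Lambda c_j$ lies in a fixed product of $d$ sets, each of length at most $2Bt$. Its probability is at most $(2B\kappa t)^d/|\det\Lambda|$. By Fubini's theorem,
$$\mathbf E\,\alpha^\sigma\le4M^\beta(2B\kappa t)^d\int_{Q^d}|\det\Lambda|^{\beta-1}d\Lambda.$$
By Lemma 2, $M|\det\Lambda|$ stochastically dominates a uniform variable on $(0,1)$. So the last integral is at most $M^{1-\beta}/\beta$, and (2) follows. □

**Lemma 4.** *For a $(B,\kappa)$-random problem and a block $I$ of size $d$, let $\mathcal E_I(\varepsilon)$ be the event that $P(C_I)\cap P(C_I+D_I)=\emptyset$ for some $D\in\Omega(\varepsilon)$. Then*
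$$\Pr\mathcal E_I(\varepsilon)\le L\big(2100\,d^{1/q^*}B\kappa\,\varepsilon\,n^{\gamma(d)}L\big)^d.\tag{3}$$
*If $p^*>d$, then for a constant $A$ depending only on $d$ and $p$,*
$$\Pr\mathcal E_I(\varepsilon)\le A\,n(B\kappa\varepsilon)^d.\tag{4}$$

*Proof.* Fix $\beta\in(0,1]$ and put
$$\sigma=d(1+\beta),\qquad\theta=\frac d\sigma=\frac1{1+\beta},\qquad\varepsilon_1=2d^{1/q^*}\varepsilon.$$
Suppose that $\mathcal E_I(\varepsilon)$ occurs, with a perturbation $D$, and let $a=a(D)$. By (1), $\|a\|_p\le\varepsilon_1$. By Lemma 1, every $\lambda\in Q$ satisfies
$$1\le\sum_{j:\,a_j>0}\min\Big\{1,\frac{a_j}{t_j(\lambda)}\Big\}=\sum_{j:\,a_j>0}\int_{a_j}^\infty\mathbf 1\{t_j(\lambda)\le t\}\,\frac{a_j\,dt}{t^2}.$$
Integrate over $Q$ and apply Hölder's inequality to the sum over $j$. With $F=(F_1,\dots,F_n)$ we get
$$1\le Y:=\int_0^\infty H(t)\,\|F(t)\|_\sigma\frac{dt}t,$$
where
$$H(t)=\sup_{a\ge0,\ \|a\|_p\le\varepsilon_1}\Big\|\Big(\frac{a_j}t\mathbf 1\{a_j\le t\}\Big)_{j\in N_n}\Big\|_{\sigma^*}.$$

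The function $H$ is deterministic, so $Y$ no longer involves $D$. Markov's inequality, Minkowski's integral inequality and (2) give
$$\Pr\mathcal E_I(\varepsilon)\le\mathbf EY^\sigma\le\frac{4dn}\beta(4B\kappa)^d\Big(\int_0^\infty H(t)\,t^{\theta-1}dt\Big)^\sigma.\tag{5}$$

First let $p^*>d$. Then $p<\infty$ and $p(1-1/d)<1$. We can therefore choose $\beta=\beta(d,p)>0$ so small that $p/\sigma^*<\theta$. In particular $p<\sigma^*$. Since $z^{\sigma^*}\le z^p$ on $[0,1]$ and $\|a\|_{\sigma^*}\le\|a\|_p$, we have
$$H(t)\le\min\{(\varepsilon_1/t)^{p/\sigma^*},\ \varepsilon_1/t\}.$$
The integral in (5) is then at most
$$\varepsilon_1^\theta\Big(\frac1{\theta-p/\sigma^*}+\frac1{1-\theta}\Big).$$
As $\theta\sigma=d$ and $\varepsilon_1\le2d\varepsilon$, this proves (4).

For arbitrary $p$, put $t_0=\varepsilon_1n^{-\min\{1/p,\,1/\sigma^*\}}$. Comparison of the norms $l_p$ and $l_{\sigma^*}$ gives $H(t)\le n^{1/\sigma^*}\min\{1,t_0/t\}$. The integral in (5) is at most
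$$n^{1/\sigma^*}t_0^\theta\Big(\frac1\theta+\frac1{1-\theta}\Big)\le\frac4\beta\,n^{1/\sigma^*}t_0^\theta.$$
Hence
$$\Pr\mathcal E_I(\varepsilon)\le\frac{4d}\beta\Big(4B\kappa\cdot nt_0\cdot n^\beta(4/\beta)^{1+\beta}\Big)^d.$$
Here $nt_0=\varepsilon_1n^{\max\{1/p^*,1/\sigma\}}\le\varepsilon_1n^{\gamma(d)}$. Take $\beta=1/L$. Then $n^\beta=e$ and $(4/\beta)^{1+\beta}\le24L$. Since $4d\le4^d$ and $768e<2100$, we obtain (3). □

In the next three lemmas the number of criteria is fixed and $n\to\infty$. Implied constants may depend on the number of criteria. "With high probability" means with probability $1-o(1)$. Lemma 5 is a simple form of the discrepancy lemmas in [19, 20].

**Lemma 5.** *Let $d\ge2$ and $\ell=\lceil2dL\rceil$. Let $b_{i1},b_{i2}$, $i\in N_\ell$, be independent standard Gaussian vectors in $\mathbf R^{d-1}$. There is a constant $\pi_0>0$ such that, for large $n$ and each $b$ with $\|b\|_2\le2d\sqrt\ell$, with probability at least $\pi_0$ one of the sums*
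$$S_\alpha=\sum_{i\in N_\ell}b_{i\alpha_i},\qquad\alpha\in\{1,2\}^\ell,$$
*lies within distance $1/n$ of $b$.*

*Proof.* Let $Y$ be the number of such sums. Each $S_\alpha$ has independent centered normal coordinates of variance $\ell$. So it is counted with a probability $\pi_1$ that is at least a positive constant times $(n\sqrt\ell)^{-(d-1)}$. For large $n$ we have $\mathbf EY=2^\ell\pi_1\ge1$.

Suppose that $\alpha$ and $\alpha'$ differ in $h\ge1$ places. Given the summands of $S_\alpha$, the coordinates of $S_{\alpha'}$ are independent and normal with variance $h$. So both sums are counted with probability $O\big(\pi_1^2(\ell/h)^{(d-1)/2}\big)$. By Hoeffding's inequality for the terms with $h<\ell/4$,
$$\sum_{h\ge1}2^{-\ell}\binom\ell h(\ell/h)^{(d-1)/2}\le2^{d-1}+\ell^{(d-1)/2}e^{-\ell/8}=O(1).$$
Thus $\mathbf EY^2\le\mathbf EY+O((\mathbf EY)^2)$. The claim follows from $\Pr(Y>0)\ge(\mathbf EY)^2/\mathbf EY^2$. □

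The upper bounds must deal with all efficient solutions, including those that minimize no weighted sum. The next lemma shows that in the Gaussian cube all of them nearly minimize one.

**Lemma 6.** *For a block $I$ of the Gaussian cube, the following holds with high probability. For every $x\in P(C_I)$ there is $\lambda\ge0$ with $\|\lambda\|_2=1$ and*
$$\sum_{j\in N_n}\big[(2x_j-1)\lambda^Tc_j\big]^+=O(L^3/n).\tag{6}$$

*Proof.* The left side of (6) equals $\lambda^TC_Ix-\min_{z\in Z}\lambda^Tz$, where $Z=\{C_Iy:y\in[0,1]^n\}$. For $d=1$ it is zero when $\lambda=1$, so let $d\ge2$.

We first show that, with high probability, every boundary point of $Z$ lies within Euclidean distance $\eta_0=O(L^3/n)$ of a point $C_Iy$ with $y\in\{0,1\}^n$.

With high probability, all columns have Euclidean norm at most $2\sqrt L$, and any $d$ of them are linearly independent. A boundary point of $Z$ lies in a facet. It therefore has the form
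$$C_Iv+\sum_{j\in J}g_jc_j,\qquad g\in[0,1]^J.$$
Here $|J|=d-1$, and for one of the two unit vectors $\nu$ orthogonal to the columns in $J$ we have $v_j=\mathbf 1\{\nu^Tc_j<0\}$ for all $j$. Rounding each $g_j$ to a multiple of $1/n$ causes an error $O(\sqrt L/n)$. This leaves $O(n^{2d-2})$ choices of $J$, $\nu$ and $g$.

Fix one choice and condition on the columns in $J$, assuming that their norms are at most $2\sqrt L$. Then $b=\sum_{j\in J}g_jc_j$ lies in $\nu^\perp$, and $\|b\|_2\le2d\sqrt\ell$. Changing the coordinate $v_j$, $j\notin J$, adds to $C_Iv$ the vector
$$(1-2v_j)c_j=|\nu^Tc_j|\,\nu+b_j.$$
The vectors $b_j$ are independent standard Gaussian vectors in $\nu^\perp$, and they are independent of the numbers $|\nu^Tc_j|$.

Choose $R=O(L)$ with $(1-\pi_0)^R\le n^{-2d}$. By Chernoff's bound, for a suitable $\Delta=O(L^2/n)$ there are at least $2\ell R$ indices $j\notin J$ with $|\nu^Tc_j|\le\Delta$, except with probability at most $n^{-2d}$. Split the first $2\ell R$ of them into $R$ groups of size $2\ell$, and apply Lemma 5 to each group. Except with probability at most $n^{-2d}$, some $\ell$ of the corresponding vectors $b_j$ have a sum within $1/n$ of $b$. Changing these coordinates of $v$ gives a Boolean vector $y$ with
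$$\|C_Iy-C_Iv-b\|_2\le\ell\Delta+1/n=O(L^3/n).$$
A union bound over the choices proves the claim.

Now let $x\in P(C_I)$ and $\mu=\max_{z\in Z}\min_i(C_Ix-z)_i$. A maximizer $z$ lies on the boundary of $Z$. If $\mu>\eta_0$, the Boolean vector that approximates $z$ dominates $x$. Hence $\mu\le\eta_0$. By the minimax theorem, some $\lambda\ge0$ with $\|\lambda\|_1=1$ satisfies $\lambda^TC_Ix-\min_{z\in Z}\lambda^Tz\le\eta_0$. Rescaling $\lambda$ to Euclidean length one loses a factor of at most $\sqrt d$. □

**Lemma 7.** *For the Gaussian cube, with high probability there is a matrix $D$ whose columns have Euclidean norm at most $\xi=L^4/n$ and which has the following properties for every block $I$.*

*(a) $P(C_I)\cap P(C_I+D_I)=\emptyset$.*

*(b) Each $x\in P(C_I)$ is dominated with respect to $C_I+D_I$ by some $y\in P(C_I+D_I)$ that differs from $x$ in at most $16L^4$ coordinates.*

*Proof.* Let $\eta=AL^3/n$, where $A\ge1$ is at least twice the constant in (6) for every block. Let $D$ be $5\eta$ times a standard Gaussian matrix independent of $C$. With high probability its columns have norm at most $10\eta\sqrt L\le\xi$.

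The matrix $C+D$ is a standard Gaussian matrix multiplied by $\sqrt{1+25\eta^2}\le2$. So with high probability Lemma 6 holds for both $C$ and $C+D$, with right side $\eta$. Fix a block $I$, and let $c'_j$ be the columns of $C_I+D_I$.

Take unit vectors $\lambda,\lambda'\in\mathbf R^d$. The probability that $2\eta<\lambda^Tc_j<3\eta$ is of order $\eta$. Given such a value of $\lambda^Tc_j$, the variable $\lambda'^Tc'_j$ is normal with mean at most $3\eta$ and standard deviation at least $5\eta$. So it is less than $-2\eta$ with probability bounded away from zero. Consequently, some $j$ satisfies both $\lambda^Tc_j>2\eta$ and $\lambda'^Tc_j'<-2\eta$, except with a probability that is exponentially small in $L^3$.

Also, the number of $j$ with $|\lambda^Tc_j|\le5\xi$ has mean at most $4L^4$. By Chernoff's bound it is at most $8L^4$, except with a probability that is exponentially small in $L^4$.

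Apply both facts to all points of an $n^{-2}$-net of the unit sphere. The net can be chosen with $n^{O(1)}$ points, and with high probability all columns have norm $O(\sqrt L)$. We conclude that with high probability, for all unit vectors $\lambda,\lambda'$,
$$\exists j\in N_n:\quad\lambda^Tc_j>\eta,\quad\lambda'^Tc'_j<-\eta,\tag{7}$$
$$|\{j:\ |\lambda^Tc_j|\le4\xi\}|\le8L^4.\tag{8}$$

Suppose that $x$ lies in both Pareto sets, and let $\lambda,\lambda'$ be the vectors given by Lemma 6. Take $j$ from (7). If $x_j=1$, the $j$-th term of (6) for $C_I$ exceeds $\eta$. If $x_j=0$, the $j$-th term for $C_I+D_I$ exceeds $\eta$. This contradiction proves (a).

By (a), each $x\in P(C_I)$ is dominated with respect to $C_I+D_I$ by some $y\in P(C_I+D_I)$. Let $J=\{j:x_j\ne y_j\}$, and let $\lambda\ge0$ be given by Lemma 6 for $x$. Dominance gives $\lambda^TC_I(y-x)\le\xi|J|$. On the other hand, (6) and (8) give
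$$\lambda^TC_I(y-x)\ge\sum_{j\in J}|\lambda^Tc_j|-2\eta\ge4\xi(|J|-8L^4)-2\xi.$$
Hence $|J|\le16L^4$, which proves (b). □

## 4 Main results

The first theorem holds for every feasible set and any number of criteria.

**Theorem 1.** *For every $(B,\kappa)$-random problem, every partition, all $p,q\in[1,\infty]$ and all $\varepsilon>0$,*
$$\Pr(\rho<\varepsilon)\le\prod_{k\in N_s}\min\Big\{1,\ L\big(2100\,m_k^{1/q^*}B\kappa\,\varepsilon\,n^{\gamma(m_k)}L\big)^{m_k}\Big\}.\tag{9}$$
*In particular, for $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\rho\ge\frac{\delta^{1/r}\,n^{-\gamma}}{2100\,r^{1/q^*}B\kappa\,L^{1+1/r}}.\tag{10}$$
*If $p^*>r$, then for a constant $A$ depending only on $m$ and $p$,*
$$\Pr(\rho<\varepsilon)\le A\prod_{k\in N_s}\min\{1,\ n(B\kappa\varepsilon)^{m_k}\}.\tag{11}$$

*Proof.* If $\rho<\varepsilon$, then $G(C)\cap G(C+D)=\emptyset$ for some $D\in\Omega(\varepsilon)$. So all the events $\mathcal E_{I_k}(\varepsilon)$ occur. They depend on disjoint sets of rows of $C$ and are therefore independent. Now (3) gives (9), and (4) gives (11). Keeping only the factor of a largest block in (9) gives (10). □

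Next we make the guarantee constructive. Let $I$ be a largest block, and let $\lambda^1,\dots,\lambda^K\in Q$ be weights for which all tolerances are positive. Let $x^h$ minimize $(\lambda^h)^TC_Ix$, and put
$$u^h=\big(1/t_j(\lambda^h)\big)_{j\in N_n},\qquad\omega=\Big(2r^{1/q^*}\min_{u\in\operatorname{conv}\{u^1,\dots,u^K\}}\|u\|_{p^*}\Big)^{-1}.$$

**Theorem 2.** *For every $C$ and every $D\in\Omega(\omega)$, some index $h$ satisfies $a(D)^Tu^h<1$, and for each such index $x^h\in G(C)\cap G(C+D)$. Hence $\rho\ge\rho^{[K]}\ge\omega$.*

*Suppose further that the problem is $(B,\kappa)$-random and that the weights are uniform on $Q$, independent of each other and of $C$. For each $\delta\in(0,1)$ there is $c>0$, depending only on $m$ and $\delta$, such that with probability at least $1-\delta$,*
$$\omega\ge\frac c{B\kappa L^2}\min\Big\{\frac{K^{1/p}}n,\ n^{-\gamma}\Big\}.\tag{12}$$

*Proof.* Let $u$ attain the minimum in the definition of $\omega$. By (1) and Hölder's inequality, $a(D)^Tu<1$. So $a(D)^Tu^h<1$ for some $h$, and Lemma 1 proves the first assertion.

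In the rest of the proof, constants depend on $m$ and $\delta$. Put $\tau=\delta/(16B\kappa n)$. For fixed $\lambda\in Q$, the variable $\lambda^Tc_j$ has density at most $\kappa$ and is independent of $\Theta_j(\lambda^TC_I)$. So the tolerances are almost surely positive, and $\Pr(t_j(\lambda)<\tau)\le\delta/(8n)$.

Call $h$ *good* if $t_j(\lambda^h)\ge\tau$ for all $j$. By Markov's inequality, at least half of the indices are good, except with probability at most $\delta/4$. In that case the average $\bar u$ of the good vectors $u^h$ satisfies $\bar u\le2v$, where
$$v_j=\frac1K\sum_{h=1}^K\frac1{\max\{t_j(\lambda^h),\tau\}}.$$
It remains to bound $\|v\|_{p^*}$.

The conditional mean of $v_j$ given $C$ is
$$W_j=\int_\tau^\infty F_j(t)\,\frac{dt}{t^2}.$$
Take $\beta=1/L$ and $\sigma=r(1+\beta)$. For $\tau\le t\le1/(B\kappa)$, Lemma 3 gives
$$(\mathbf EF_j(t)^\sigma)^{1/\sigma}\le4rL\cdot4B\kappa t\,(B\kappa\tau)^{-\beta}=O(B\kappa Lt).$$
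For larger $t$ we use $F_j\le1$. Minkowski's inequality yields $(\mathbf EW_j^\sigma)^{1/\sigma}=O(B\kappa L^2)$. By Markov's inequality, except with probability at most $\delta/2$,
$$\|W\|_\sigma=O(B\kappa L^2n^{1/\sigma}),\qquad\|v\|_1=O(B\kappa L^2n).$$
The first estimate implies $\|W\|_{p^*}=O(B\kappa L^2n^\gamma)$.

Given $C$, the number $\tau Kv_j$ is a sum of $K$ independent variables with values in $[0,1]$. Hence
$$\mathbf E\big[e^{\tau Kv_j}\mid C\big]\le e^{2\tau KW_j}.$$
Except with probability at most $\delta/4$, the vector $z=[v-2W]^+$ therefore satisfies
$$\|z\|_\infty\le\frac{\ln(4n/\delta)}{\tau K}=O(B\kappa Ln/K).$$
Since $\|z\|_1\le\|v\|_1$, we get
$$\|z\|_{p^*}\le\|z\|_\infty^{1/p}\|z\|_1^{1/p^*}=O(B\kappa L^2nK^{-1/p}).$$
Finally, $\|\bar u\|_{p^*}\le4\|W\|_{p^*}+2\|z\|_{p^*}$, and (12) follows. □

For a Boolean problem, $t_j(\lambda^h)$ is the increase of the optimal value when the $j$-th variable is fixed to $1-x_j^h$. So the list and the vectors $u^h$ require $K(n+1)$ scalar problems, and $\omega$ is found by convex minimization. After that, an exactly efficient solution of any perturbed problem within the radius $\omega$ is selected in $O((K+m)n)$ arithmetic operations.

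The last theorem shows that the preceding estimates are sharp.

**Theorem 3.** *Fix $m$, the partition, $p$ and $q$, and consider the Gaussian cube.*

*(a) There is $c>0$ such that for all $n\ge s(s+1)$ and all $\varepsilon>0$,*
$$\Pr(\rho<\varepsilon)\ge c\prod_{k\in N_s}\min\{1,\ n\varepsilon^{m_k}\}.\tag{13}$$
*Moreover, for each $\delta>0$ there is $A$ such that $\Pr(\rho<An^{-1/r})\ge1-\delta$ for all large $n$.*

*(b) With probability $1-o(1)$ we have $\rho\le mL^4n^{-\gamma}$ and, simultaneously for all $K\ge1$,*
$$\rho^{[K]}\le16mL^8\min\Big\{\frac{K^{1/p}}n,\ n^{-\gamma}\Big\}.\tag{14}$$

*Proof.* Call column $j$ a *separator* for block $k$ if its entries exceed $1$ in the rows $I_k$ and are less than $-1$ in all other rows. Each column is such a separator with a fixed positive probability.

Consider $C$, or any perturbation of $C$ that preserves the signs in this column. The Pareto optima of block $k$ have $x_j=0$, and those of every other block have $x_j=1$. Thus, if every block has a separator whose signs are preserved, no original or perturbed Pareto optimum of one block is an original or perturbed Pareto optimum of another.

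(a) Choose $s+1$ disjoint groups of $n'=\lfloor n/(s+1)\rfloor\ge s$ columns, numbered $0,\dots,s$. The probability that group $0$ contains separators for all blocks is bounded away from zero and tends to one.

Let $\pi_2$ be the probability that a standard normal variable lies in $(0,\varepsilon/(2m))$. It is at least a positive constant times $\min\{1,\varepsilon\}$. With probability at least
$$1-\exp(-n'\pi_2^{m_k})\ge\tfrac12\min\{1,\ n'\pi_2^{m_k}\},$$
group $k$ contains a column $j_k$ whose entries in the rows $I_k$ all lie in this interval. The events for different groups are independent.

Suppose that they all occur. For each $k$, reverse the signs of the entries of column $j_k$ in the rows $I_k$. This perturbation $D$ has one nonzero entry in each row, of absolute value less than $\varepsilon/m$. So $\|D\|_{pq}<\varepsilon$. The Pareto optima of block $k$ have $x_{j_k}=0$ before the perturbation and $x_{j_k}=1$ after it. The separators exclude coincidences between different blocks. Hence $G(C)\cap G(C+D)=\emptyset$ and $\rho\le\|D\|_{pq}<\varepsilon$. This proves (13).

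If $\varepsilon=An^{-1/r}$ and $n$ is large, each $n'\pi_2^{m_k}$ is at least a positive constant times $A^r$. This gives the second assertion.

(b) With high probability, every block has a separator and there is a matrix $D$ as in Lemma 7. For large $n$ we have $\xi<1$, so $D$ preserves the signs in the separators. By Lemma 7(a), $G(C)\cap G(C+D)=\emptyset$. Hence
$$\rho\le\|D\|_{pq}\le mn^{1/p}\xi=mL^4n^{-1/p^*}.$$
By part (a), also $\rho\le Ln^{-1/r}$ with high probability. Together these give $\rho\le mL^4n^{-\gamma}$.

Let $S\subseteq G(C)$ with $|S|\le K$. Each $x\in S$ is Pareto optimal for some block, and Lemma 7(b) provides a solution $y(x)$ for it. Let $J$ consist of all coordinates in which $x$ and $y(x)$ differ for some $x\in S$. Then $|J|\le16KL^4$.

Obtain $D^J$ from $D$ by replacing the columns outside $J$ with zeros. Since $D^J(y(x)-x)=D(y(x)-x)$, each $x\in S$ is dominated in its own block of $C+D^J$. The separators show that it is not Pareto optimal in any other block. So $S\cap G(C+D^J)=\emptyset$, while
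$$\|D^J\|_{pq}\le m|J|^{1/p}\xi\le16mL^8K^{1/p}/n.$$
As $S$ was arbitrary and $\rho^{[K]}\le\rho$, we obtain (14). □

## 5 Corollaries

Theorems 1 and 3 together describe the worst case over all feasible sets and all admissible distributions.

**Corollary 1.** *Fix $m$, the partition, $p$ and $q$, and let $n$ be large. Over all Boolean problems whose coefficients are independent with densities at most $1$, the infimum of the median of $\rho$ lies between constant multiples of $n^{-\gamma}L^{-2}$ and $n^{-\gamma}L^4$. If $p^*>r$, this infimum is $\Theta(n^{-1/r})$, and over the same class*
$$\sup\Pr(\rho<\varepsilon)=\Theta\Big(\prod_{k\in N_s}\min\{1,\ n\varepsilon^{m_k}\}\Big)$$
*uniformly in $n$ and $\varepsilon$.*

For $m=p=1$ the radius of a Boolean problem with a unique optimum is the gap between its two best values. So the last formula contains the isolation lemma of [10], up to a constant factor.

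For the three classical norms, the orders in Corollary 1 are as follows, with logarithmic factors omitted.

| Largest block | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| $r=1$ (extreme solutions) | $n^{-1}$ | $n^{-1}$ | $n^{-1}$ |
| $r=2$ | $n^{-1/2}$ | $n^{-1/2}$ | $n^{-1}$ |
| $r\ge3$ | $n^{-1/r}$ | $n^{-1/2}$ | $n^{-1}$ |

Comparing (12) with (14) gives the number of solutions that must be stored.

**Corollary 2.** *Fix $m$, $B$, $\kappa$ and $p<\infty$, and let $K_0=n^{\min\{1,\,p(1-1/r)\}}$. For every $(B,\kappa)$-random problem, with any prescribed probability less than one, $\lceil K_0\rceil\le n$ random weighted sums certify a radius of order $n^{-\gamma}L^{-2}$. For the Gaussian cube, with probability $1-o(1)$, every list that achieves a radius of this order contains at least $K_0/L^{O(1)}$ solutions.*

We can now locate the true radius between the bounds of [7].

**Corollary 3.** *For the Gaussian cube with fixed $m\ge2$, there is $c>0$ such that with probability $1-o(1)$,*
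$$\varphi\le\frac{16mL^8}n,\qquad\rho=n^{-\gamma+o(1)},\qquad\min\{\psi,\|C\|_{pq}\}\ge cn^{1/p}.$$
*In particular, for $r\ge2$ and $p<\infty$ the lower bound $\varphi$ is smaller than $\rho$ by a positive power of $n$.*

*Proof.* The estimate of $\rho$ follows from (10) with $\delta=1/L$ and Theorem 3(b). With high probability, every block has two separators and there is a matrix $D$ as in Lemma 7. Fix $x'\in G(C)$ and $k\in N_s$.

If $x'\in P(C_{I_k})$, take $y$ from Lemma 7(b). It lies in $G(C+D)$, and hence outside $G(C)$. For $i\in I_k$, dominance gives $[C_i(y-x')]^+\le\xi\|y-x'\|_1$. So the quotient in the definition of $\varphi$ at $x=y$ is at most $16mL^8/n$.

Otherwise $x'\in P(C_{I_l})$ for some $l\ne k$. Let $j,j'$ be separators for block $l$, and put $x=x'+e_j$. Since $x_j=1$ and $x_{j'}=0$, we have $x\notin G(C)$. Also $C_{I_k}(x-x')<0$, so the quotient is zero. This proves the estimate of $\varphi$.

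The almost surely unique minimizers $x^1$ and $x^2$ of the first two criteria belong to $G(C)$. For every $x\in X$,
$$C_1(x-x^1)+C_2(x-x^2)\ge\sum_{j:\ C_{1j}C_{2j}<0}\min\{|C_{1j}|,|C_{2j}|\}.$$
By the law of large numbers, the right side is of order $n$ with high probability, and so is $\|C_1\|_1$. This gives the bounds on $\psi$ and on $\|C\|_{pq}\ge n^{-1/p^*}\|C_1\|_1$. □

The constant in (9) is absolute, so the number of criteria may grow with $n$.

**Corollary 4.** *There is an absolute constant $A$ such that, for every $(B,\kappa)$-random problem with $r\ge\ln n$, with probability at least $1-1/n$,*
$$\rho\ge\frac{n^{-1/p^*}}{A\,r^{1/q^*}B\kappa\ln n}.$$
*In particular, for $p=q=1$ the radius is at least $1/(AB\kappa\ln n)$.*

*Proof.* Here $n^\gamma\le en^{1/p^*}$. With $A=2100e^3$ and $\varepsilon$ equal to the stated bound, the factor of a largest block in (9) is at most $Le^{-2r}\le1/n$. □

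Two points remain open. For $p^*\le r$, our lower and upper bounds differ by a power of $\ln n$. For non-Boolean problems, we have not determined the optimal dependence on $B$.

## References

[1] V. Leontev, "Stability in linear discrete problems," *Problems of Cybernetics*, vol. 35, pp. 169–184, 1979.

[2] T. Lebedeva and T. Sergienko, "Different types of stability of vector integer optimization problem: general approach," *Cybernetics and Systems Analysis*, vol. 44, no. 3, pp. 429–433, 2008.

[3] V. Emelichev, E. Girlich, Y. Nikulin, and D. Podkopaev, "Stability and regularization of vector problem of integer linear programming," *Optimization*, vol. 51, no. 4, pp. 645–676, 2002.

[4] N. Chakravarti and A. Wagelmans, "Calculation of stability radius for combinatorial optimization problems," *Operations Research Letters*, vol. 23, no. 1, pp. 1–7, 1998.

[5] V. Emelichev and K. Kuzmin, "On the T1-stability radius of a multicriteria linear Boolean problem with Hölder's norms in parameter spaces," *Taurida Journal of Computer Science Theory and Mathematics*, vol. 30, no. 1, pp. 49–64, 2016.

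[6] S. Bukhtoyarov and V. Emelichev, "Aspects of stability for multicriteria integer linear programming problem," *Discrete Analysis and Operations Research*, vol. 26, no. 1, pp. 5–19, 2019.

[7] V. Emelichev and Y. Nikulin, "On one type of stability for multiobjective integer linear programming problem with parameterized optimality," *Computer Science Journal of Moldova*, vol. 28, no. 3(84), pp. 249–268, 2020.

[8] D. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, vol. 51, no. 3, pp. 385–463, 2004.

[9] K. Mulmuley, U. Vazirani, and V. Vazirani, "Matching is as easy as matrix inversion," *Combinatorica*, vol. 7, no. 1, pp. 105–113, 1987.

[10] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, vol. 35, no. 4, pp. 855–881, 2006.

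[11] A. Klivans and D. Spielman, "Randomness efficient identity testing of multivariate polynomials," in *Proceedings of the 33rd ACM Symposium on Theory of Computing*, pp. 216–223, 2001.

[12] H. Röglin and B. Vöcking, "Smoothed analysis of integer programming," *Mathematical Programming*, vol. 110, no. 1, pp. 21–56, 2007.

[13] M. Friedlander, "Smoothed analysis of stability radii over 0/1 polytopes," arXiv:2611.01584, 2026.

[14] A. Moitra and R. O'Donnell, "Pareto optimal solutions for smoothed analysts," arXiv:1011.2249, 2010.

[15] T. Brunsch and H. Röglin, "Improved smoothed analysis of multiobjective optimization," arXiv:1111.1546, 2011.

[16] A. Córdoba, "The Kakeya maximal function and the spherical summation multipliers," *American Journal of Mathematics*, vol. 99, no. 1, pp. 1–22, 1977.

[17] D. Oberlin and E. Stein, "Mapping properties of the Radon transform," *Indiana University Mathematics Journal*, vol. 31, no. 5, pp. 641–650, 1982.

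[18] S. Bradley, A. Hax, and T. Magnanti, *Applied Mathematical Programming*, Reading: Addison-Wesley, 1977.

[19] M. Dyer and A. Frieze, "Probabilistic analysis of the multidimensional knapsack problem," *Mathematics of Operations Research*, vol. 14, no. 1, pp. 162–176, 1989.

[20] S. Borst, D. Dadush, S. Huiberts, and S. Tiwari, "On the integrality gap of binary integer programs with Gaussian data," arXiv:2012.08346, 2020.
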